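\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{OpenProblem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rb}{\overline{R}}

\title{Leading constants for sequential prediction\\ under log-loss with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax log-loss regret of a class of VC dimension $d$, with i.i.d.\ side information from an unknown distribution, was recently shown to be $O(d\ln n)$. This paper studies the constant in front of $\ln n$. Over classes of finite Littlestone dimension, the worst-case constant is shown to be exactly $1+d$, the same as when the side information is available in advance. For axis-aligned rectangles, unions of intervals, and every class of VC dimension one with infinite Littlestone dimension, the constant is exactly $1+2d\ln 2$. For an arbitrary VC class, an explicit probability assignment attains $1+1.95d$. This lowers the coefficient of $d$ from $6$ and is within a factor $1.41$ of the worst-case optimum.
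\end{abstract}

\section{Introduction}\label{sec:intro}

We work in the model of Fogel and Feder~\cite{FF} and Bhatt and Kim~\cite{BK}. Let $\Gc$ be a class of functions $\Xc\to\{0,1\}$ with VC dimension $d$. A hypothesis is a triple $f=(g,\theta_0,\theta_1)\in\Gc\times[0,1]^2$. Under $f$, the pairs $(X_t,Y_t)$ are i.i.d., $X_t$ has an unknown distribution $P_X$, and $Y_t$ is $\mathrm{Bernoulli}(\theta_{g(X_t)})$ given $X_t$. A probability assignment $q$ predicts $Y_t$ from $X^t$ and $Y^{t-1}$, and we write $q(y^n\|x^n)=\prod_t q(y_t|x^t,y^{t-1})$. Its regret and the minimax regret are
\[
R_n(q):=\sup_{P_X,f}\E\left[\ln\frac{p_f(Y^n|X^n)}{q(Y^n\|X^n)}\right],\qquad R_n:=\inf_q R_n(q).
\]
We also consider the stronger criterion of Wu, Heidari, Grama and Szpankowski~\cite{WHGS}, in which the outcomes and the hypothesis are chosen after the side information has been drawn:
\[
\Rb_n:=\inf_q\sup_{P_X}\E\left[\sup_{y^n,f}\ln\frac{p_f(y^n|X^n)}{q(y^n\|X^n)}\right]\ \ge\ R_n .
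\]
Throughout, $n\ge d\ge1$ and
\[
D:=d\ln(en/d).
\]
By the Sauer--Shelah lemma, $\Gc$ labels $n$ points in at most $e^D$ ways. A player who is shown $X^n$ in advance therefore has regret at most $D+\ln n+O(1)$~\cite{BK}. We ask how much more a sequential player must pay.

The main theorem of Bhatt and Kim~\cite{BK} gives $R_n=O(\sqrt{dn}\ln n+d\ln^2n)$. Bilodeau, Foster and Roy~\cite{BFR} made the dependence on $n$ polylogarithmic, and~\cite{WHGS} proved $\Rb_n=O(d\ln^2n)$. The optimal order was reached by Wu and Szpankowski~\cite{WS}, whose work is the closest to this paper. They weight each labeling by the number of Boolean cubes that contain it and obtain
\begin{equation}\label{eq:WS}
\Rb_n\le 6d\sum_{t=1}^n\frac1t+D+2\ln(n+1).
\end{equation}
For $R_n$ their argument does not need the term $D$. Their coefficient of $d\ln n$ is thus $6$ for $R_n$ and $7$ for $\Rb_n$, against $1$ in the noncausal problem. If $\Gc$ has finite Littlestone dimension $L$, the experts of~\cite{BPS} also give regret $(L+1)\ln n+O(L)$, but $L$ can be arbitrarily larger than $d$.

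\subsection{Main Results}

The first result applies to every VC class. It strengthens both parts of~\cite[Theorem~1]{BK}, as well as~\eqref{eq:WS}.

\begin{theorem}\label{thm:general}
There is an explicit probability assignment $q^*$, not depending on $n$, with
\[
R_n(q^*)\le 1.95\,D+\ln(2n).
\]
For every $P_X$, $f$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ln\frac{p_f(Y^n|X^n)}{q^*(Y^n\|X^n)}\le1.95\left(D+\sqrt{2D\ln\tfrac1\delta}+\tfrac13\ln\tfrac1\delta\right)+\ln(2n).
\]
The same construction with other parameters gives $\Rb_n\le4.56\,D+\ln(2n)$.
\end{theorem}

For classes that are learnable online, the coefficient of $D$ drops to its noncausal value.

\begin{theorem}\label{thm:littlestone}
If $\Gc$ has Littlestone dimension $L\le D$, then
\[
R_n\le\Rb_n\le D+\ln(2n)+4L\ln\frac{2eD}{L}.
\]
In particular, every fixed class with $L<\infty$ has $\Rb_n\le(d+1)\ln n+O(\ln\ln n)$.
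\end{theorem}

Say that $\Gc$ is a \emph{combination} of $\Gc_1,\dots,\Gc_k$ if there is a Boolean function $\Lambda$ such that every $g\in\Gc$ has the form $\Lambda(g_1,\dots,g_k)$ with $g_j\in\Gc_j$.

\begin{theorem}\label{thm:trees}
If $\Gc$ is a combination of $k$ classes of VC dimension one, then
\[
R_n\le(1+2k\ln2)\ln n+2k+\ln 2 .
\]
\end{theorem}

The leading constants in Theorems~\ref{thm:littlestone} and~\ref{thm:trees} are both optimal. Say that $\Gc$ has \emph{$k$ independent thresholds} if for every $m$ there are points $x_{j,w}$, $j\in[k]$, $w\in[m]$, with the following property: for each $a\in[m]^k$, some $g\in\Gc$ satisfies $g(x_{j,w})=\ind\{w\le a_j\}$ for all $j$ and $w$.

\begin{theorem}\label{thm:lower}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For every $d$, there is a class whose VC and Littlestone dimensions equal $d$ and for which $R_n\ge(d+1)\ln n-d\ln\ln n-O_d(1)$, even if $X^n$ is shown in advance.
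\item[(b)] Every class with $k$ independent thresholds has $R_n\ge(1+2k\ln2)\ln n-O_k(\ln\ln n)$.
\end{enumerate}
\end{theorem}

A product of $d$ threshold classes on disjoint domains has VC dimension $d$ and $d$ independent thresholds. Hence the coefficient $1.95$ in Theorem~\ref{thm:general} cannot be replaced by anything below $2\ln2=1.386\ldots$. For several standard classes the bounds meet.

\begin{corollary}\label{cor:exact}
We have $R_n=(1+2d\ln2)\ln n+O_d(\ln\ln n)$ for
\begin{enumerate}
\item[(a)] every class with $d=1$ and infinite Littlestone dimension;
\item[(b)] axis-aligned rectangles in $[0,1]^p$, where $d=2p$;
\item[(c)] unions of $p$ intervals on the line, where $d=2p$.
\end{enumerate}
\end{corollary}

The exact constant for general classes with $d\ge2$ is not determined here.

\begin{OpenProblem}
For $d\ge2$, find the supremum of $\limsup_n R_n/\ln n$ over classes of VC dimension $d$. It lies in $[1+2d\ln2,\ 1+1.95d]$.
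\end{OpenProblem}

\subsection{Organization and Notation}

Section~\ref{sec:prelim} collects three tools. Sections~\ref{sec:general}--\ref{sec:lower} prove Theorems~\ref{thm:general}--\ref{thm:lower} in order, and Section~\ref{sec:discussion} discusses the results. The lemmas and the corollary are proved in the Appendix.

\underline{Notation:} Logarithms are natural, and $h_2$ is the binary entropy function. For points $(x_i)_{i\in S}$, not necessarily distinct, $\Pc_S:=\{(g(x_i))_{i\in S}:g\in\Gc\}$ is the set of \emph{patterns}. As usual, we assume that $\Pc_S$ depends measurably on the points. We put $d_S:=\min\{d,|S|\}$ and $g(x^t):=(g(x_1),\dots,g(x_t))$. The vector $v^{\oplus i}$ is $v$ with coordinate $i$ flipped, and $\tau+i$ means $\tau\cup\{i\}$.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Reduction to Noiseless Labels}

It suffices to find a probability assignment $Q(b^n\|x^n)$ for the labels $b_t=g(x_t)$, although the player never observes them. Let $q_{\KT}(y^t\|b^t)$ run one Krichevsky--Trofimov assignment~\cite{KT} on the rounds with label $0$ and another on the rounds with label $1$, as in~\cite{BK}. Consider the mixture
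\begin{equation}\label{eq:mix}
q(y^t\|x^t):=\sum_{b^t}Q(b^t\|x^t)\,q_{\KT}(y^t\|b^t).
\end{equation}

\begin{lemma}\label{lem:reduction}
Equation~\eqref{eq:mix} defines a probability assignment. For all $x^n$, $y^n$ and $f=(g,\theta_0,\theta_1)$,
\[
\ln\frac{p_f(y^n|x^n)}{q(y^n\|x^n)}\le\ln\frac1{Q(g(x^n)\|x^n)}+\ln(2n).
\]
\end{lemma}

\subsection{Symmetric Costs}

A \emph{symmetric cost} is a number $\xi(S,v,i)$, defined for $v\in\Pc_S$ and $i\in S$, that depends only on $(\Pc_S,v,i)$ and is unchanged when the indices are renamed. Sums of such costs can be controlled by exposing the sample backward, an argument used in~\cite{WHGS,WS}.

\begin{lemma}\label{lem:reverse}
Let $\xi$ be a symmetric cost with $0\le\xi\le\beta$ and $\sum_{i\in S}\xi(S,v,i)\le c\,d_S$ for all $S$ and $v$. Put $\xi_t^g:=\xi([t],g(X^t),t)$ and $\Gamma(u):=cD+\sqrt{2\beta cDu}+\beta u/3$.
\begin{enumerate}
\item[(a)] For each $g$ and $u>0$, the sum $\sum_{t\le n}\xi_t^g$ has mean at most $cD$ and exceeds $\Gamma(u)$ with probability at most $e^{-u}$.
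\item[(b)] $\E\max_g\sum_{t\le n}\xi^g_t\le\Gamma(D)$.
\item[(c)] $\E\max_g\sum_{t\le n}\ln(1+\xi^g_t)\le(c+1)D$.
\end{enumerate}
\end{lemma}

\subsection{One-Inclusion Weights}\label{subsec:oig}

We use the following theorem of Haussler, Littlestone and Warmuth~\cite{HLW}. Let $I$ be finite and let $\mathcal C\subseteq\{0,1\}^I$ have VC dimension at most $k$. Then there are numbers $o(u,i)\in[0,1]$, defined whenever $u,u^{\oplus i}\in\mathcal C$, such that
\begin{equation}\label{eq:oig}
o(u,i)+o(u^{\oplus i},i)=1,\qquad\sum_i o(u,i)\le k\quad\text{for all }u\in\mathcal C.
\end{equation}
One may read $o(u,i)$ as the probability of guessing $u_i$ wrongly from the other coordinates. The solutions of~\eqref{eq:oig} form a compact convex set, and we always take the unique solution of least Euclidean norm. This choice commutes with renaming the indices.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

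The use of incident cubes as a telescoping potential is due to Wu and Szpankowski~\cite{WS}. In their analysis the VC dimension serves only to bound the dimension of a cube. The new step here is to let every cube make its own prediction. The cubes with a given set $\tau$ of directions form a class of VC dimension at most $d-|\tau|$, so by~\eqref{eq:oig} such a cube need err on at most $d-|\tau|$ coordinates. A single budget $d$ then pays both for the dimension of the cube and for its errors.

\subsection{The Cube-wise Probability Assignment}

Fix $z>0$ and $\eta\in(0,1/2]$. For $v\in\{0,1\}^S$, let $K(S,v)$ be the family of sets $\tau\subseteq S$ such that every vector agreeing with $v$ outside $\tau$ lies in $\Pc_S$. This family is closed under taking subsets, and it is empty exactly when $v\notin\Pc_S$. Its members are shattered, so they have size at most $d_S$. Define
\[
Z(S,v):=\sum_{\tau\in K(S,v)}z^{|\tau|}.
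\]
For $i\in S\setminus\tau$, the definition gives
\begin{equation}\label{eq:both}
\tau+i\in K(S,v)\iff\tau\in K(S,v)\cap K(S,v^{\oplus i}).
\end{equation}
When~\eqref{eq:both} holds, we call $i$ \emph{free} for $\tau$ at $v$.

Let $\Pc_S^\tau:=\{v|_{S\setminus\tau}:\tau\in K(S,v)\}$. If $\Pc_S^\tau$ shatters a set $A$, then $\Pc_S$ shatters $A\cup\tau$. So a nonempty $\Pc_S^\tau$ has VC dimension at most $d_S-|\tau|$. Applying~\eqref{eq:oig} to it at $u=v|_{S\setminus\tau}$ gives numbers $o_\tau(v,i)$, defined for the free $i$, with
\begin{equation}\label{eq:budget}
o_\tau(v,i)+o_\tau(v^{\oplus i},i)=1,\qquad|\tau|+\sum_{i\text{ free}}o_\tau(v,i)\le d_S.
\end{equation}
For $\tau\in K(S,v)$ and $i\in S\setminus\tau$, define the share
\[
r_\tau(v,i):=\begin{cases}(1-o_\tau(v,i))(1-\eta)+o_\tau(v,i)\,\eta&\text{if $i$ is free,}\\1&\text{otherwise,}\end{cases}
\]
and put
\[
W(S,v,i):=\sum_{\tau\in K(S,v),\ i\notin\tau}z^{|\tau|}\,r_\tau(v,i).
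\]
For $b^{t-1}\in\Pc_{[t-1]}$ and $v=b^t$, the assignment is
\begin{equation}\label{eq:Q}
Q(b_t|x^t,b^{t-1}):=\frac{W([t],v,t)}{W([t],v,t)+W([t],v^{\oplus t},t)}.
\end{equation}
The denominator is positive because $b^{t-1}$ has an extension in $\Pc_{[t]}$. Other histories have probability zero.

\begin{lemma}\label{lem:telescope}
Let the numbers $o_\tau\in[0,1]$ used at each round satisfy the first identity in~\eqref{eq:budget}. Then, for every $b^n\in\Pc_{[n]}$,
\[
\ln\frac1{Q(b^n\|x^n)}\le\sum_{t=1}^n\ln\frac{Z([t],b^t)}{W([t],b^t,t)}.
\]
\end{lemma}

\subsection{The One-Step Inequality}

For $v\in\Pc_S$, let $\nu(\tau):=z^{|\tau|}/Z(S,v)$. This is a probability distribution on $K(S,v)$.

\begin{lemma}\label{lem:key}
Let $\varphi:(0,1]\to\mathbb R$ be convex with $\varphi(1)=0$, and put $\varphi_0:=\varphi\big(\frac{1-\eta}{1+z}\big)$ and $\varphi_1:=\varphi\big(\frac\eta{1+z}\big)$. For arbitrary numbers $o_\tau(v,i)\in[0,1]$,
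\[
\sum_{i\in S}\varphi\left(\frac{W(S,v,i)}{Z(S,v)}\right)\le(1+z)\,\E_{\tau\sim\nu}\left[\frac{\varphi_0}{z}\,|\tau|+(\varphi_1-\varphi_0)\sum_{i\text{ free}}o_\tau(v,i)\right].
\]
Moreover, $\frac\eta{1+z}\le W/Z\le1$, and $W/Z\ge\frac{1-\eta}{1+z}$ if all the $o_\tau(v,i)$ vanish.
\end{lemma}

If $\varphi$ is also decreasing, then~\eqref{eq:budget} bounds the right side by $c\,d_S$, where
\begin{equation}\label{eq:c}
c=(1+z)\max\{\varphi_0/z,\ \varphi_1-\varphi_0\}.
\end{equation}

Let $q^*$ be the mixture~\eqref{eq:mix} with $z=1/2$ and $\eta=3/14$, and take $\varphi(s)=-\ln s$. Then $\varphi_0=\ln(21/11)$ and $\varphi_1=\ln7$, so
\[
c=\max\left\{3\ln\tfrac{21}{11},\ \tfrac32\ln\tfrac{11}3\right\}<1.95.
\]
The cost $\xi=\ln(Z/W)$ is symmetric by the choice made in Section~\ref{subsec:oig}, and $0\le\xi\le\ln7<1.95$. Lemmas~\ref{lem:reduction} and~\ref{lem:telescope}, together with Lemma~\ref{lem:reverse}(a) for $c=\beta=1.95$, give the first two claims of the theorem.

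For the last claim take $z=1/3$, $\eta=5/17$ and $\varphi(s)=1/s-1$. Then $\varphi_0=8/9$ and $\varphi_1=53/15$, and~\eqref{eq:c} equals $\max\{32/9,\,476/135\}=32/9$. Using Lemma~\ref{lem:reverse}(c) with $\xi=Z/W-1$ in place of part (a), we get $\Rb_n\le\frac{41}9D+\ln(2n)$. \qed

\section{Proof of Theorem~\ref{thm:littlestone}}\label{sec:littlestone}

Littlestone's standard optimal algorithm~\cite{Lit} is a deterministic rule that guesses $b_t$ from $(x^t,b^{t-1})$. It errs at most $L$ times on any sequence labeled by a member of $\Gc$. Let $\hat b_t$ be its guess. We let all cubes follow this guess, that is, we use~\eqref{eq:Q} with
\[
o_\tau(b^t,t):=\ind\{b_t\ne\hat b_t\},\qquad z:=\Big(\frac L{2D}\Big)^2\le\frac14,\qquad\eta:=z^2.
\]
Lemma~\ref{lem:telescope} still applies.

The resulting $W$ depends on the order of the sample. We therefore compare it with the symmetric quantity $W^0$ obtained by setting every $o_\tau$ to zero. On a round with a correct guess, $W=W^0$. On any other round $W\ge\eta W^0$, because all shares lie in $[\eta,1]$. With $\xi:=\ln(Z/W^0)$, every $g\in\Gc$ thus satisfies
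\begin{equation}\label{eq:mistakes}
\ln\frac1{Q(g(X^n)\|X^n)}\le\sum_{t=1}^n\xi_t^g+L\ln\frac1\eta=\sum_{t=1}^n\xi_t^g+4L\ln\frac{2D}L.
\end{equation}
Since $\frac{1-\eta}{1+z}=1-z$, Lemma~\ref{lem:key} with $\varphi=-\ln$ gives $0\le\xi\le-\ln(1-z)\le2z$ and
\[
\sum_{i\in S}\xi(S,v,i)\le d_S\,\frac{1+z}z\ln\frac1{1-z}\le d_S\,\frac{1+z}{1-z}\le(1+4z)\,d_S.
\]
Lemma~\ref{lem:reverse}(b) with $c=1+4z\le2$ and $\beta=2z$ now yields
\[
\E\max_g\sum_{t=1}^n\xi^g_t\le D+4zD+\sqrt{8z}\,D+\tfrac23zD\le D+L+\sqrt2L+\tfrac16L\le D+4L .
\]
Combining this with~\eqref{eq:mistakes} and Lemma~\ref{lem:reduction} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:trees}}\label{sec:trees}

\subsection{A Potential on Trees}

To reach the constant $2\ln2$, we use a potential that looks beyond the edges at a vertex and records which of its neighbors are leaves. Let $T$ be an unrooted tree with at least three edges. A vertex is a leaf if it has degree one, and internal otherwise. Set
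\[
\Phi(T,v):=\begin{cases}1.228&\text{if $v$ is a leaf,}\\0.5+0.75a+1.2b&\text{if $v$ is internal, with $a$ internal and $b$ leaf neighbors.}\end{cases}
\]
An internal vertex is a \emph{stem} if $(a,b)=(1,1)$, and \emph{ordinary} otherwise.

Suppose that $T$ has at least four edges. Then no edge joins two leaves or two stems, and $(a,b)=(0,2)$ does not occur. For adjacent $v$ and $u$, define $\omega(v,u)>0$ by the following table, in which $\Phi=\Phi(T,v)$.
\[
\begin{array}{l|ccc}
&u\text{ leaf}&u\text{ stem}&u\text{ ordinary}\\\hline
v\text{ leaf}&-&0.307&0.307\\
v\text{ stem}&0.921&-&1.63\\
v\text{ ordinary}&\Phi-1.507&(\Phi-1)\Phi/(\Phi+0.45)&\Phi-1
\end{array}
\]
Let $T/e$ be $T$ with the edge $e$ contracted. We keep the name $v$ for the image of $v$.

\begin{lemma}\label{lem:tree}
Let $T$ have at least four edges.
\begin{enumerate}
\item[(a)] For every edge $e=vu$, we have $\omega(v,u)+\omega(u,v)\le\Phi(T/e,v)$.
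\item[(b)] For every vertex $v$,
\[
\prod_{u\sim v}\frac{\Phi(T,v)}{\omega(v,u)}\ \prod_{e\not\ni v}\frac{\Phi(T,v)}{\Phi(T/e,v)}\le4.
\]
\end{enumerate}
\end{lemma}

\subsection{The Tree Probability Assignment}

First let $\Gc$ have VC dimension one. Such classes are known to have a tree structure~\cite{BD}. We need a version of it that is compatible with deleting points.

Adding a fixed member of $\Gc$ modulo 2 to all members, we may assume that $0\in\Gc$. The sets $G_i:=\{g\in\Gc:g(x_i)=1\}$ are then pairwise nested or disjoint, since otherwise two points would be shattered. Give the indices i.i.d.\ uniform marks $m_i$. Write $i\prec j$ if $G_j\ne\emptyset$ and either $G_i\supsetneq G_j$, or $G_i=G_j$ and $m_i<m_j$. This is a strict partial order in which the predecessors of each index form a chain.

The downward closed chains in $S$, including the empty one, are therefore the vertices of a tree $T_S$. Its edge $j$ joins $\{i:i\prec j\}$ to $\{i:i\prec j\}+j$. Deleting the index $j$ contracts the edge $j$. Each set $\{i:g(x_i)=1\}$ is a downward closed chain, so every pattern is a vertex.

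Define $Q$ as follows. For $t\le3$, give each label probability $1/2$. For $t\ge4$, a vertex $b^{t-1}$ of $T_{[t-1]}$ has one or two preimages in $T_{[t]}$. A single preimage receives probability one. Two preimages are the ends $v,u$ of the edge $t$, and they receive probabilities proportional to $\omega(v,u)$ and $\omega(u,v)$. After a history that is not a vertex, predict arbitrarily.

Let $\ell(T,v,e)$ be the loss of this rule when $v$ is the true vertex and $e$ is the newest edge. It is zero if $v\notin e$. If $e=vu$, it is at most $\ln(\Phi(T/e,v)/\omega(v,u))$ by Lemma~\ref{lem:tree}(a). Lemma~\ref{lem:tree}(b) then gives
\[
\sum_e\big[\ell(T,v,e)+\ln\Phi(T,v)-\ln\Phi(T/e,v)\big]\le\ln4 .
\]
Fix $g$, let $\ell_t$ be the loss at round $t$, and put $\Phi_t:=\Phi(T_{[t]},g(X^t))$. The pairs $(X_i,m_i)$ are i.i.d., so for $T=T_{[t]}$ and $v=g(X^t)$ the $t$ summands above have the same mean. Hence
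\[
\E\ell_t+\E\ln\Phi_t-\E\ln\Phi_{t-1}\le\frac{\ln4}t\qquad(t\ge4).
\]
Since $\Phi_3\le4.1$ and $\Phi_n\ge1.228$, summing over $t$ gives, for $n\ge3$,
\begin{equation}\label{eq:treeloss}
\E\ln\frac1{Q(g(X^n)\|X^n)}\le3\ln2+\ln\frac{4.1}{1.228}+(\ln4)\ln\frac n3\le(2\ln2)\ln n+2.
\end{equation}
The final bound is immediate for $n\le2$. Averaging $Q(b^t\|x^t)$ over the marks produces a deterministic assignment, which satisfies the same bound by Jensen's inequality.

Now let $\Gc$ be a combination of $\Gc_1,\dots,\Gc_k$, with assignments $Q_1,\dots,Q_k$ as above. Generate $k$ label sequences independently from these assignments and apply $\Lambda$ round by round. The law $Q$ of the output is a probability assignment, and $Q(g(x^n)\|x^n)\ge\prod_jQ_j(g_j(x^n)\|x^n)$ when $g=\Lambda(g_1,\dots,g_k)$. The theorem follows from~\eqref{eq:treeloss} and Lemma~\ref{lem:reduction}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

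In both parts, $\Theta_0\sim\mathrm{Uniform}[0,\epsilon]$ and $\Theta_1\sim\mathrm{Uniform}[1-\epsilon,1]$ are independent of each other and of the side information and labels. Given $\Theta=(\Theta_0,\Theta_1)$, the side information and the labels $B^n$, the outcomes are independent with $Y_t\sim\mathrm{Bernoulli}(\Theta_{B_t})$. The cost of learning $\Theta$ is bounded below by the estimation argument used in~\cite{BK}.

\begin{lemma}\label{lem:theta}
If $B^n$ is i.i.d.\ $\mathrm{Bernoulli}(P)$ given a random variable $P\in(0,1)$, then
\[
I(\Theta;Y^n|B^n)\ge\ln n+2\ln\epsilon+\tfrac12\E\ln\big(P(1-P)\big)-\ln\tfrac{\pi e}2 .
\]
\end{lemma}

\subsection{Finite Littlestone Dimension}

Let $\Xc=\{*\}\cup([d]\times\mathbb N)$, and let $\Gc$ consist of the indicators of the sets $\{*,(1,a_1),\dots,(d,a_d)\}$ for $a\in\mathbb N^d$. This class shatters $d$ points. Guessing $1$ only at $*$ and at known positive points makes at most $d$ mistakes. So both dimensions equal $d$.

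Take $\epsilon=1/4$ and $N=\lfloor n/(32d\ln n)\rfloor$, with $n$ large enough that $N\ge2$. Let $P_X$ give mass $1/2$ to $*$ and mass $\mu=1/(2dN)$ to each point of $[d]\times[N]$. Let $G$ correspond to a uniform $a\in[N]^d$, and put $B_t=G(X_t)$. The Bayes mixture minimizes the average regret when $X^n$ is known, so
\[
R_n\ge I(G,\Theta;Y^n|X^n)=I(G;Y^n|X^n)+I(\Theta;Y^n|B^n).
\]
Here $P\in[1/2,3/4]$, and the second term is at least $\ln n-O(1)$ by Lemma~\ref{lem:theta}.

Estimate $G$ by a majority vote at each point of $[d]\times[N]$. At a given point, let $\Delta$ be the number of outcomes that disagree with the label minus the number that agree. Conditionally on $(G,\Theta)$,
\[
\Pr\{\Delta\ge0\}\le\E\,3^{\Delta/2}\le\big(1-\mu+\mu\sqrt3/2\big)^n\le e^{-n\mu/8}\le n^{-2}.
\]
Thus $G$ is recovered with probability at least $1-1/n$. Fano's inequality gives $I(G;Y^n|X^n)\ge(1-1/n)\,d\ln N-\ln2$, which proves part (a).

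\subsection{Independent Thresholds}

Part (b) exceeds the noncausal regret, so its proof must exploit the player's ignorance of $P_X$. We use Ramsey's theorem to find a support on which a given assignment depends only on the relative order of the points. This device was used for private learning of thresholds by Alon, Livni, Malliaris and Moran~\cite{ALMM}.

Let $U_1,\dots,U_n$ be uniform on $(0,k)$, and let $A_j$ be uniform on $(j-1,j)$ for $j\in[k]$, all independent. Put $J_t=\lceil U_t\rceil$ and $B_t=\ind\{U_t\le A_{J_t}\}$. Let $O_t$ consist of $J^t$ and the relative order of $U_1,\dots,U_t$.

\begin{lemma}\label{lem:ramsey}
If $\Gc$ has $k$ independent thresholds and $n\ge2$, then
\[
R_n+3\ge\sum_{t=1}^nH(Y_t|O_t,Y^{t-1})-H(Y^n|B^n,\Theta).
\]
\end{lemma}

The law of $Y^t$ given $(U^n,A^k)$ depends only on $B^t$. Therefore
\[
H(Y_t|O_t,Y^{t-1})\ge H(Y_t|O_t,B^{t-1},Y^{t-1})=I(B_t;Y_t|O_t,B^{t-1},Y^{t-1})+H(Y_t|B^n,Y^{t-1}),
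\]
and Lemma~\ref{lem:ramsey} yields
\begin{equation}\label{eq:split}
R_n+3\ge\sum_{t=1}^nI(B_t;Y_t|O_t,B^{t-1},Y^{t-1})+I(\Theta;Y^n|B^n).
\end{equation}

Suppose that $U_t$ is the $s$th point to fall in the block $(j-1,j)$. Given $O_t$, the rank of $A_j$ among these $s$ points is uniform on $s+1$ values and independent of the ranks in the other blocks. The two ranks next to $U_t$ produce opposite values of $B_t$. They produce the same earlier labels, and no other rank produces those labels. So, with probability $2/(s+1)$, the label $B_t$ is a fair bit given $(O_t,B^{t-1})$. Further conditioning on $Y^{t-1}$ does not change this. In that event $Y_t\ne B_t$ has conditional probability at most $\epsilon$, and for $\epsilon\le1/2$ Fano's inequality shows that $Y_t$ carries at least $\ln2-h_2(\epsilon)$ nats about $B_t$.

Let $N_j\sim\mathrm{Binomial}(n,1/k)$ count the points in block $j$. By~\eqref{eq:binomial} in the Appendix, the expected number of fair rounds is
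\[
\sum_{j=1}^k\E\sum_{s=1}^{N_j}\frac2{s+1}\ge2\sum_{j=1}^k\E\ln\frac{N_j+1}2\ge2k\ln\frac n{2k}.
\]
In Lemma~\ref{lem:theta}, $P$ is now an average of $k$ uniform variables on $(0,1)$. Concavity gives $\E\ln P=\E\ln(1-P)\ge-1$. Hence~\eqref{eq:split} implies
\[
R_n\ge\big(\ln2-h_2(\epsilon)\big)\,2k\ln\frac n{2k}+\ln n+2\ln\epsilon-O(1).
\]
Taking $\epsilon=1/\ln n$ proves part (b). \qed

\section{Discussion}\label{sec:discussion}

Receiving the side information sequentially from an unknown distribution can raise the leading constant of the regret. In VC dimension one, Theorem~\ref{thm:littlestone} and Corollary~\ref{cor:exact} show a gap: the constant is at most $2$ if the class is learnable online, and exactly $1+2\ln2$ if it is not. In higher dimensions the gap between $2\ln2$ and $1.95$ remains. The sharp potential of Section~\ref{sec:trees} uses more than the cubes through the true pattern, and we do not know a counterpart of it for general classes. Finally, the assignments here are explicit but enumerate patterns and cubes, and we make no claim of efficiency for large $d$.

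\appendix

\section{Skipped Proofs from Section~\ref{sec:intro}}

\subsection{Proof of Corollary~\ref{cor:exact}}
We check the hypotheses of Theorems~\ref{thm:trees} and~\ref{thm:lower}(b) with $k=d$. For (a), a class of infinite Littlestone dimension contains thresholds on $m$ points for every $m$. This is a theorem of Shelah and Hodges; see~\cite{ALMM}.

A rectangle, or a union of $p$ intervals, is a fixed Boolean function of $2p$ one-sided coordinate thresholds, and each of these ranges over a class of VC dimension one. For rectangles, the points $(\frac12,\dots,\frac12)\pm\frac w{2m}e_i$, with $i\in[p]$ and $w\in[m]$, give $2p$ independent thresholds. For unions of intervals, the points $i\pm\frac w{3m}$ do. \qed

\section{Skipped Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:reduction}}
Summing~\eqref{eq:mix} over $y_t$, and then carrying out the sum over $b_t$, gives $q(y^{t-1}\|x^{t-1})$. So the successive ratios are probability mass functions.

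On $m\ge1$ bits, the KT probability is at least $1/(2\sqrt m)$ times the probability under any Bernoulli law~\cite{WST}. Suppose that the two groups defined by $g$ have sizes $n_0$ and $n_1$. The product of the factors $2\sqrt{n_j}$ over the nonempty groups is at most $2n$. Keeping only the term $b^n=g(x^n)$ in~\eqref{eq:mix} proves the bound. \qed

\subsection{Proof of Lemma~\ref{lem:reverse}}
Generate $X^n$ by drawing an i.i.d.\ sample $x^n$ and presenting it in the order of an independent uniform permutation $\pi$. Condition on $x^n$. Each $g$ is then represented by one of at most $e^D$ patterns $v$. By symmetry, $\xi_t^g=\xi(S_t,v|_{S_t},\pi(t))$, where $S_t=\{\pi(1),\dots,\pi(t)\}$.

The values $\pi(t+1),\dots,\pi(n)$ determine $S_t$ and $\xi^g_{t+1},\dots,\xi^g_n$, and they leave $\pi(t)$ uniform on $S_t$. Given them, $\xi_t^g$ has mean at most $c\min\{1,d/t\}$. These bounds sum to at most $cD$, which proves the claim about the mean. Successive conditioning for $t=1,2,\dots,n$ also gives
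\begin{equation}\label{eq:product}
\E\prod_{t=1}^n(1+\alpha\xi_t^g)\le e^{\alpha cD}\qquad(\alpha\ge0).
\end{equation}
For (c), take $\alpha=1$, sum over the patterns, and apply Jensen's inequality.

Next let $0<\lambda<3/\beta$ and $\alpha=(e^{\lambda\beta}-1)/\beta$, so that $e^{\lambda\xi}\le1+\alpha\xi$ on $[0,\beta]$. By~\eqref{eq:product} and Markov's inequality, $\sum_t\xi_t^g$ exceeds $(\alpha cD+u)/\lambda$ with probability at most $e^{-u}$. Summing over the patterns and applying Jensen's inequality gives $\E\max_g\sum_t\xi_t^g\le(\alpha cD+D)/\lambda$. The exponential series shows that
\[
\frac\alpha\lambda\le1+\frac{\lambda\beta}{2(1-\lambda\beta/3)}.
\]
With $1/\lambda=\beta/3+\sqrt{\beta cD/(2u)}$, we obtain $(\alpha cD+u)/\lambda\le\Gamma(u)$. This proves (a), and the case $u=D$ proves (b). \qed

\section{Skipped Proofs from Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:telescope}}
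Let $v=b^t$. Consider a set $\tau\not\ni t$ that belongs to $K([t],v)$ or to $K([t],v^{\oplus t})$. Deleting coordinate $t$ shows that $\tau\in K([t-1],b^{t-1})$. If $\tau$ belongs to only one of the two families, its share there is $1$ by~\eqref{eq:both}. If it belongs to both, its two shares sum to $1$. So the denominator of~\eqref{eq:Q} is at most $Z([t-1],b^{t-1})$.

Writing $Z_t=Z([t],b^t)$ and $W_t=W([t],b^t,t)$, we get
\[
\frac1{Q(b^n\|x^n)}\le\prod_{t=1}^n\frac{Z_{t-1}}{W_t}=\frac{Z_0}{Z_n}\prod_{t=1}^n\frac{Z_t}{W_t}.
\]
Finally, $Z_0=1\le Z_n$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
Fix $i$, and let $F_i$ be the family of $\tau\in K(S,v)$ for which $i$ is free. Since $K(S,v)$ is closed under subsets, it splits into pairs $\{\tau,\tau+i\}$ with $\tau\in F_i$, and unpaired sets that do not contain $i$. A pair has $\nu$-mass $(1+z)\nu(\tau)$ and contributes $\nu(\tau)r_\tau(v,i)$ to $W/Z$. An unpaired set contributes its own mass.

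Thus $W/Z$ is a convex combination of the numbers $r_\tau(v,i)/(1+z)$, with weights $(1+z)\nu(\tau)$, and of the number $1$. This gives the stated bounds on $W/Z$. Using convexity twice, and $\varphi(1)=0$,
\[
\varphi\Big(\frac WZ\Big)\le(1+z)\sum_{\tau\in F_i}\nu(\tau)\,\varphi\Big(\frac{r_\tau(v,i)}{1+z}\Big)\le(1+z)\sum_{\tau\in F_i}\nu(\tau)\big[\varphi_0+(\varphi_1-\varphi_0)\,o_\tau(v,i)\big].
\]
The map $\tau\mapsto\tau+i$ is a bijection from $F_i$ to the members of $K(S,v)$ that contain $i$, and it multiplies $\nu$ by $z$. Hence
\[
\sum_{i\in S}\sum_{\tau\in F_i}\nu(\tau)=\frac1z\,\E_{\tau\sim\nu}|\tau| .
\]
Summing the previous inequality over $i$ completes the proof. \qed

\section{Skipped Proofs from Section~\ref{sec:trees}}

\subsection{Proof of Lemma~\ref{lem:tree}}
(a) Contracting $vu$ does not change the degree of any other vertex. There are four kinds of edges.
\begin{itemize}
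\item \emph{Leaf and stem.} The merged vertex is a leaf, and $0.307+0.921=1.228$.
\item \emph{Leaf and ordinary vertex of potential $\Phi$.} The ordinary vertex has degree at least three, so the merged vertex is internal. Its potential is $\Phi-1.2=(\Phi-1.507)+0.307$.
\item \emph{Two ordinary vertices of potentials $\Phi$ and $\Phi'$.} Each loses one internal neighbor, so the merged potential is $\Phi+\Phi'-0.5-2\cdot0.75=(\Phi-1)+(\Phi'-1)$.
\item \emph{Stem and ordinary vertex of potential $\Phi$.} A stem has potential $2.45$, so the same count gives merged potential $\Phi+0.45$. Since $\Phi\ge2$,
\[
\frac{(\Phi-1)\Phi}{\Phi+0.45}=\Phi-1-0.45\,\frac{\Phi-1}{\Phi+0.45}\le\Phi-1.18=(\Phi+0.45)-1.63 .
\]
\end{itemize}

(b) Contracting an edge that does not contain $v$ preserves the degree of $v$. It may turn an internal neighbor of $v$ into a leaf, but never the reverse. So every factor of the second product is at most one. This settles the case of a leaf, since $1.228/0.307=4$. It also settles the case of a stem, since $2.45^2=6.0025<4\cdot0.921\cdot1.63$.

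Let $v$ be ordinary, with potential $\Phi$. For each stem $u$ adjacent to $v$, contracting the edge between $u$ and its leaf makes $u$ a leaf. This contributes $\Phi/(\Phi+0.45)$ to the second product, which combines with $\Phi/\omega(v,u)$ to give $\Phi/(\Phi-1)$. It therefore suffices to show that
\begin{equation}\label{eq:ordinary}
\Big(\frac\Phi{\Phi-1}\Big)^a\Big(\frac\Phi{\Phi-1.507}\Big)^b\le4 .
\end{equation}
For $(a,b)=(2,0)$ this is an equality. For $(2,1)$ and $(1,2)$ it follows from
\[
3.2^3<32.77<4\cdot2.2^2\cdot1.693,\qquad3.65^3<48.65<4\cdot2.65\cdot2.143^2 .
\]
In every remaining case $\Phi\ge2.75$, and $\Phi\ge3.95$ if $b\ge1$. For $\gamma\ge1$ and $\Phi>\gamma$, put
\[
\psi_\gamma(\Phi):=\Big(\Phi-\frac12\Big)\ln\frac\Phi{\Phi-\gamma}=\gamma+\sum_{m\ge1}\Big(\frac\gamma{m+1}-\frac1{2m}\Big)\Big(\frac\gamma\Phi\Big)^m .
\]
The coefficients are nonnegative, so $\psi_\gamma$ is decreasing. Direct evaluation gives
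\[
\psi_1(2.75)<1.02<0.75\ln4,\qquad\psi_{1.507}(3.95)<1.66<1.2\ln4 .
\]
The logarithm of the left side of~\eqref{eq:ordinary} is thus at most $(0.75a+1.2b)(\ln4)/(\Phi-\frac12)=\ln4$. \qed

\section{Skipped Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:theta}}
If $M\sim\mathrm{Binomial}(n,p)$, then $\E[1/(M+1)]\le1/((n+1)p)$. By Jensen's inequality,
\begin{equation}\label{eq:binomial}
\E\ln(M+1)\ge\ln(np).
\end{equation}
Let $M_j$ count the rounds with $B_t=j$, and let $M_j'$ count those among them with $Y_t=1$. Given $B^n$ and $\Theta_j=\theta$, the estimate $(M_j'+\frac12)/(M_j+1)$ has mean squared error
\[
\frac{(\theta-\frac12)^2+M_j\theta(1-\theta)}{(M_j+1)^2}\le\frac1{4(M_j+1)}.
\]
The Gaussian bound on differential entropy, applied for each value of $B^n$, gives
\[
h(\Theta_j|B^n,Y^n)\le\frac12\,\E\ln\frac{\pi e}{2(M_j+1)}.
\]
Also $h(\Theta|B^n)=2\ln\epsilon$. The lemma follows from subadditivity of entropy and from~\eqref{eq:binomial}, applied conditionally on $P$. \qed

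\subsection{Proof of Lemma~\ref{lem:ramsey}}
Fix an assignment $q$. Replace each predicted probability $s$ by $(1-1/n)s+1/(2n)$, and then round the probability of outcome $1$ to the nearest multiple of $1/(2n^2)$. The total loss increases by at most $n\ln\frac n{n-1}+n\ln(1+\frac1{2n})\le3$. The new assignment $q'$ takes values in a finite subset of $[\frac1{2n},1-\frac1{2n}]$ that depends only on $n$.

Fix an integer $N$. Take points $x_{j,w}$, $w\in[m]$, as in the definition of independent thresholds. For $t\le n$, color each subset $\{u_1<\dots<u_t\}$ of $[m]$ by the table of values
\[
q'\big(1\,\big|\,x_{j_1,u_{\pi(1)}},\dots,x_{j_t,u_{\pi(t)}},\,y^{t-1}\big),
\]
indexed by $j^t\in[k]^t$, permutations $\pi$ of $[t]$, and $y^{t-1}\in\{0,1\}^{t-1}$. The number of colors does not depend on $m$. For $m$ large enough, $n$ applications of the finite Ramsey theorem give $w_1<\dots<w_{kN}$ such that, for each $t\le n$, all $t$-element subsets of these numbers have the same color.

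Put $X_t=x_{J_t,\,w_{\lceil NU_t\rceil}}$, and let $G\in\Gc$ realize the thresholds $a_j=w_{\lceil NA_j\rceil}$. The $X_t$ are i.i.d.\ and independent of $(G,\Theta)$. So the regret of $q'$ on this instance, averaged over $(G,\Theta)$, is at most $R_n(q)+3$.

Let $\mathcal E$ be the event that the $n+k$ integers $\lceil NU_t\rceil$ and $\lceil NA_j\rceil$ are distinct. On $\mathcal E$ we have $G(X_t)=B_t$ for all $t$, so the outcomes of this instance can be coupled to equal $Y^n$ there. Also on $\mathcal E$, the prediction of $q'$ at round $t$ is a fixed function of $(O_t,Y^{t-1})$, read from the common color. Any such function has expected log-loss at least $H(Y_t|O_t,Y^{t-1})$ on $Y_t$.

Both $q'$ and these functions lose between $0$ and $\ln(2n)$ per round. The expected loss of the hypothesis is $\sum_t\E\,h_2(\Theta_{G(X_t)})$, which is within $\Pr(\mathcal E^c)\,n\ln2$ of $H(Y^n|B^n,\Theta)$. Consequently,
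\[
R_n(q)+3\ge\sum_{t=1}^nH(Y_t|O_t,Y^{t-1})-H(Y^n|B^n,\Theta)-\Pr(\mathcal E^c)\,n\ln(4n).
\]
The entropies do not depend on $N$, and $\Pr(\mathcal E^c)\le(n+k)^2/N$. Letting $N\to\infty$ and taking the infimum over $q$ proves the lemma. \qed

\end{document}
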